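# Random Discretization of Distributionally Robust Optimization with Matrix Moment Constraints: Mean Number of Stationary Points and a Threshold for Exponential Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte Carlo discretization of the dual of a moment-constrained distributionally robust optimization (DRO) problem is known to be consistent for stationary points. We ask how many stationary points it has when the loss is nonconvex in the decision. We count near a nondegenerate stationary point with $s$ worst-case atoms and $n$ critical directions, discarding an event of exponentially small probability. As the sample size grows, the mean number of stationary points of each index converges to an explicit Gaussian integral that does not depend on the sampling density. The limiting total lies between $\Gamma$ and $\binom{n+3s}{3s}^{1/2}\Gamma$, where $\Gamma$ is the maximum of a normalized determinant over a torus. Moreover, $\Gamma=1$ exactly when an explicit $s\times s$ matrix is positive semidefinite, and then the total is polynomially bounded in $n$ for fixed $s$. If that matrix has an eigenvalue below $-\epsilon n$ and a relative curvature bound holds, the total is exponential in $n$. Near a nondegenerate minimizer, with $s$ fixed, so is the limiting mean number of local minimizers. An example shows that a matrix moment constraint can bring a problem from the exponential regime to the polynomial one without changing its worst-case loss.

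**Key Words.** Matrix moment constraints, random discretization, stationary points, Kac–Rice formula, random determinants

## 1 Introduction

A decision maker who knows only some moments of the uncertain data may protect against every distribution with those moments. This model goes back to Scarf [17], and Delage and Ye [6] developed it with matrix moment constraints. Exact conic reformulations require a special loss and a special support. Without them, one replaces the support by a finite sample and, if the loss is nonconvex, applies a local solver. It then matters how many stationary points the sampled problem has.

Following Xu, Liu and Sun [20], we consider
$$\min_{x\in X}\ \sup_{P\in\mathcal P}\ \mathbb E_P[f(x,\xi)].\tag{1.1}$$
Here $X$ is closed and convex. The set $\mathcal P$ consists of the distributions on a compact set $\Xi\subset\mathbb R^k$ that satisfy finitely many constraints $\mathbb E_P[\Psi_l(\xi)]=0$ or $\mathbb E_P[\Psi_l(\xi)]\preceq0$. The loss $f$ and the symmetric matrix functions $\Psi_l$ are continuous. Write $z=(x,\Lambda)$ and
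$$h(z,\xi):=f(x,\xi)-\sum_l\Lambda_l\circ\Psi_l(\xi).$$
Let $Z$ be the set on which $x\in X$ and the multipliers of the inequalities are positive semidefinite. The dualized problem and its discretization by an iid sample $\xi^1,\dots,\xi^N$ are
$$\min_{z\in Z}\ v(z):=\max_{\xi\in\Xi}h(z,\xi),\tag{1.2}$$
$$\min_{z\in Z}\ v_N(z):=\max_{1\le j\le N}h(z,\xi^j).\tag{1.3}$$

By [20, Theorem 3.2], under suitable conditions, accumulation points of stationary points of (1.3) are stationary for (1.2). Polak [15] develops a general theory of this kind of consistency. Still [18], Royset and Pee [16] and Liu, Pichler and Xu [12] quantify discretization errors. These results leave open how many stationary points of (1.3) gather around one of (1.2).

The closest counting results that we know of concern distance functions. Bobrowski and Adler [3] count critical points of the distance to a random sample. Arnal, Cohen-Steiner and Divol [1, Corollary 1.7] bound the number created near a critical point of the distance to a submanifold by a dense and separated sample. Thresholds between simple and exponentially complex landscapes are known for Gaussian fields (Fyodorov [9]; Ben Arous, Bourgade and McKenna [2]). Kac–Rice methods have also been applied to smooth and nonsmooth empirical risks [14, 19]. In (1.3) the randomness enters through a maximum, and semidefinite multipliers add curvature of their own.

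Our results are the following. They hold under the nondegeneracy conditions of Assumption 2.1, with counts taken off an event of exponentially small probability.

- We find the limit, as $N\to\infty$, of the mean number of stationary points of each index near a stationary point of (1.2) (Theorem 3.1).
- We determine the limiting total up to a factor that is polynomial in the dimension for a fixed number of atoms (Theorem 4.1). The main tools are an exact second moment identity and a determinant inequality for unitary matrices.
- We give a trace criterion for polynomial growth. If it fails by a margin proportional to the dimension and a curvature bound holds, growth is exponential. Near a minimizer the same is true for local minimizers (Theorem 4.2).

All results concern means, and the limit in $N$ is taken before the dimension grows.

We write $\circ$ for the trace inner product and $\mathcal N_Z$ for the normal cone. Quadratic forms are identified with symmetric matrices in an orthonormal basis, and a determinant on the zero space equals one. For $\mathbf m\in\mathbb N^s$, we put $|\mathbf m|=\sum m_i$ and $\mathbf m!=\prod m_i!$. The vector of ones is $\mathbf 1$.

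## 2 Nondegenerate stationary points of the dual problem

The theory applies to any continuous $h$ and closed convex $Z$. A sample is *active* at $z$ if it attains the maximum in (1.3). The point $z$ is *stationary* if some probability weights $p_j$ on the active samples satisfy
$$0\in\sum_jp_j\nabla_zh(z,\xi^j)+\mathcal N_Z(z).\tag{2.4}$$
We fix $z^*\in Z$ and impose the usual nondegeneracy conditions of semi-infinite programming; see [4, 11].

**Assumption 2.1 (Nondegeneracy)**

(a) The function $h(z^*,\cdot)$ has finitely many maximizers $\xi_1^*,\dots,\xi_s^*$, called atoms, and $h$ is $C^\infty$ near each $(z^*,\xi_i^*)$. Near $\xi_i^*$, the set $\Xi$ has smooth coordinates $(\tau^0,\tau^+)\in\mathbb R^{a}\times\mathbb R_+^{b}$, $a+b\ge1$, centred at $\xi_i^*$. In them the sampling density is continuous and positive. At $(z^*,\xi_i^*)$ we have $\nabla_{\tau^+}h<0$ and $Q_i:=-\nabla^2_{\tau^0\tau^0}h\succ0$. For an interior atom, $\tau^+$ is absent.

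(b) In smooth coordinates $(u,c)$ centred at $z^*$, the set $Z$ is locally $\{c\in\mathcal C\}$ for a closed convex cone $\mathcal C$.

(c) The vectors $\nabla_uh(z^*,\xi_i^*)$ are affinely independent. There are weights $\pi_i>0$ with sum one such that $\sum_i\pi_i\nabla_uh(z^*,\xi_i^*)=0$ and $\sum_i\pi_i\nabla_ch(z^*,\xi_i^*)^Tc>0$ for all nonzero $c\in\mathcal C$.

(d) Let $T$ be the orthogonal complement of the vectors $\nabla_uh(z^*,\xi_i^*)$, and let $n:=\dim T$. With derivatives taken at $(z^*,\xi_i^*)$, define on $T$ the forms
$$A:=\sum_i\pi_i\nabla^2_{uu}h,\qquad B_i:=\pi_i\nabla^2_{u\tau^0}h\,Q_i^{-1}\nabla^2_{\tau^0u}h,\qquad B:=\sum_iB_i.\tag{2.5}$$
The form $H:=A+B$ is nonsingular.

Thus $A$ is the Hessian with the atoms frozen, and $B_i\succeq0$ is the curvature gained by letting atom $i$ move. Sampling keeps $A$ and replaces each $B_i$ by kinks.

**Example 2.1 (Semidefinite multipliers)** Let $X$ be polyhedral and $P^*=\sum_i\pi_i\delta_{\xi_i^*}$. Split a multiplier into blocks along the range and the kernel of its value at $z^*$. Condition (b) holds with the Schur complement $\Lambda_{22}-\Lambda_{21}\Lambda_{11}^{-1}\Lambda_{12}$ as a component of $c$. Condition (c) requires that the corresponding $\mathbb E_{P^*}[\Psi]$ be $-\mathrm{diag}(0,\Sigma)$ with $\Sigma\succ0$. Hence
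$$A[\dot z]=\dot x^T\,\mathbb E_{P^*}[\nabla^2_{xx}f]\,\dot x+2\sum\Sigma\circ\big(\dot\Lambda_{21}\Lambda_{11}^{-1}\dot\Lambda_{12}\big),\tag{2.6}$$
with one term for each matrix inequality. The last sum is nonnegative and is absent for scalar constraints. So matrix constraints can make $A$ indefinite even if the loss is concave in $x$.

For $\delta>0$, let $\mathcal U:=\{z\in Z:|z-z^*|\le\delta\}$. Let $\mathcal G_N$ be the event that every atom has a sample within distance $\delta$. The probability of its complement decays exponentially in $N$.

**Lemma 2.1 (Localization)** *Let Assumption 2.1 hold and $\epsilon>0$. If $\delta$ is small enough, the following hold on $\mathcal G_N$ for all $N$ and all $z=(u,c)\in\mathcal U$.*

*(i) Every active sample is within $\epsilon$ of an atom.*

*(ii) If weights on the active samples satisfy $\sum_jp_j\nabla_uh(z,\xi^j)=0$, then their total $\pi_i'$ near $\xi_i^*$ is within $\epsilon$ of $\pi_i$.*

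*(iii) The point $z$ is stationary if and only if $c=0$ and such weights exist.*

**Proof.** Part (i). On $\mathcal G_N$ we have $v_N(z)\ge v(z^*)-o(1)$ as $\delta\to0$, uniformly in $N$. Away from the atoms, $h(z^*,\cdot)$ stays below $v(z^*)$ by a fixed amount.

Part (ii). By (i), $\sum_i\pi_i'\nabla_uh(z^*,\xi_i^*)=o(1)$. The claim follows from affine independence.

Part (iii). Condition (2.4) consists of the equation in (ii) and $-\gamma\in\mathcal N_{\mathcal C}(c)$, where $\gamma=\sum_jp_j\nabla_ch(z,\xi^j)$. By (i), (ii) and Assumption 2.1 (c), $\gamma^Tc'>0$ for all nonzero $c'\in\mathcal C$. So the inclusion holds exactly when $c=0$. ■

Call such a stationary point *nondegenerate* if the active gradients $\nabla_uh$ are affinely independent, the weights are positive, and $\sum_jp_j\nabla^2_{uu}h$ is nonsingular on the orthogonal complement of these gradients. Its *index* is the number of negative eigenvalues of this restriction. By the standard second order conditions [4, 11], it is a local minimizer exactly when its index is zero, and it is then strict. Since $v_N$ is convex in $\Lambda$, distinct points of index zero give distinct local minimizers of the sampled worst-case loss $x\mapsto\inf_\Lambda v_N(x,\Lambda)$.

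## 3 A counting formula and its convergence

For an $n\times m$ matrix $Y$, put
$$\Delta(Y):=(-1)^m\det\begin{pmatrix}A&Y\\Y^T&0\end{pmatrix}=\det(Y^TY)\det\big(A|_{\ker Y^T}\big),\tag{3.7}$$
and let $\iota(Y)$ be the number of negative eigenvalues of $A|_{\ker Y^T}$. For $\mathbf m\in\mathbb N^s$, let $Y_{\mathbf m}$ have independent centred Gaussian columns, $m_i$ of them with covariance $B_i$. Note that $\Delta(Y_{\mathbf m})=0$ if $|\mathbf m|>n$. Define
$$\mathsf e_\nu:=\frac1{|\det H|}\sum_{|\mathbf m|\le n}\frac1{\mathbf m!}\,\mathbb E\Big[|\Delta(Y_{\mathbf m})|\,\mathbb 1\{\iota(Y_{\mathbf m})=\nu\}\Big],\qquad\mathsf e:=\sum_{\nu=0}^n\mathsf e_\nu.\tag{3.8}$$

**Theorem 3.1 (Mean number of stationary points)** *Let Assumption 2.1 hold and let $\delta>0$ be small enough. Let $K_N$ be the number of stationary points of (1.3) in $\mathcal U$, and let $K_{N,\nu}$ be the number of nondegenerate ones of index $\nu$. Then*
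$$\mathbb E[K_{N,\nu}\mathbb 1_{\mathcal G_N}]\to\mathsf e_\nu,\qquad\mathbb E[K_N\mathbb 1_{\mathcal G_N}]\to\mathsf e.$$

**Proof.** We parametrize the configurations of active samples that produce a stationary point and apply the area formula. By Lemma 2.1 we may set $c=0$ and write $h(u,\xi)$.

Step 1 (Normal form). Give each sample independent uniform angles. Near an atom, replace each coordinate $\tau^+_b$ by the point of $\mathbb R^2$ with the corresponding angle and with norm $\sqrt{2\tau_b^+}$. This does not change $v_N$. In the new variables, $h$ is smooth, the maximum is interior and nondegenerate, and the density is continuous and positive. The form $B_i$ is unchanged, because the mixed derivatives between $u$ and the new variables vanish at the atom.

So we may assume that atom $i$ is the origin of a space $\mathbb R^{k_i}$ and, after a linear change of variables, that $\pi_iQ_i=I$. The Morse lemma with parameters [10, Lemma C.6.1] gives smooth functions $v_i$ and local diffeomorphisms $\Phi_i(u,\cdot)$, smooth in $u$, with
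$$h(u,\Phi_i(u,\eta))=v_i(u)-\frac{|\eta|^2}{2\pi_i},\qquad\Phi_i(0,0)=0,\qquad\partial_\eta\Phi_i(0,0)=I.\tag{3.9}$$
Let $\tilde L_i:=\partial_u\Phi_i(0,0)=\pi_i\nabla^2_{\xi u}h$, let $L_i:=\tilde L_i|_T$, and let $L$ be the stack of the $L_i$. Put $g_i(u,\eta):=(\nabla_uh)(u,\Phi_i(u,\eta))$. Then
$$B_i=L_i^TL_i,\qquad g_i(u,0)=\nabla v_i(u),\qquad\partial_\eta g_i(0,0)=\tilde L_i^T/\pi_i,\qquad\sum_i\pi_i\nabla^2v_i(0)\big|_T=H.$$

Step 2 (Parametrization). Fix $\mathbf m$ with $|\mathbf m|\le n$. A parameter $\vartheta=(r,\omega,\alpha)$ consists, for each $i$, of a radius $r_i\ge0$, unit vectors $\omega_{i0},\dots,\omega_{im_i}\in\mathbb R^{k_i}$, and probability weights $\alpha_{i0},\dots,\alpha_{im_i}$. Put $\eta_{ij}=r_i\omega_{ij}$ and $\bar\eta_i=\sum_j\alpha_{ij}\eta_{ij}$.

The points $\Phi_i(u,\eta_{ij})$ share a value $w$ of $h(u,\cdot)$, and the weights $\pi_i'\alpha_{ij}$ make their gradients cancel, exactly when
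$$\sum_{i,j}\pi_i'\alpha_{ij}g_i(u,\eta_{ij})=0,\qquad\sum_i\pi_i'=1,\qquad v_i(u)-\frac{r_i^2}{2\pi_i}=w\quad(1\le i\le s).\tag{3.10}$$
At $r=0$ this is solved by $(u,\pi',w)=(0,\pi,v(z^*))$. The derivative in $(u,\pi',w)$ there does not depend on $(\omega,\alpha)$, and it is invertible. Indeed, a null vector has $\nabla v_i(0)^T\dot u=\dot w$ for all $i$, so that $\dot w=0$ and $\dot u\in T$. Then $H\dot u=0$ gives $\dot u=0$, and affine independence gives $\dot\pi'=0$.

By compactness, there is $r_0>0$ such that (3.10) has a locally unique smooth solution for $|r|\le r_0$, with $u$ and $\pi'-\pi$ of order $|r|$. Define
$$\Theta(\vartheta):=\big(\Phi_i(u(\vartheta),\eta_{ij})\big)_{i,j}.$$
Its domain and its target both have dimension $\sum_i(m_i+1)k_i$.

Differentiate along $\partial_{r_i}$, or along $r_i^{-1}$ times a unit tangent vector to a sphere or to the simplex of atom $i$. Then $\dot\eta_{ij}$ and $r_i\dot\alpha_{ij}$ are bounded. Since $\sum_j\dot\alpha_{ij}=0$,
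$$\sum_j\dot\alpha_{ij}g_i(u,\eta_{ij})=\pi_i^{-1}\tilde L_i^T\sum_j\dot\alpha_{ij}\eta_{ij}+O(|r|).$$
Thus (3.10) gives $\dot u=-H^{-1}L^T\dot{\bar\eta}+O(|r|)$. With $M:=LH^{-1}L^T$, we obtain
$$\dot\Theta_{ij}=\dot\eta_{ij}-(M\dot{\bar\eta})_i+O(|r|).\tag{3.11}$$
In the chosen frame the main term does not depend on $r$. Let $J(\omega,\alpha)$ be its absolute determinant. Uniformly in $\vartheta$,
$$|\det\Theta'(\vartheta)|=\big(J(\omega,\alpha)+O(|r|)\big)\prod_ir_i^{(m_i+1)k_i-1}.\tag{3.12}$$

Step 3 (Counting). Put $\bar m=|\mathbf m|+s$. A *representation* of type $\mathbf m$ is an ordered tuple of $\bar m$ distinct samples together with a parameter $\vartheta$ that $\Theta$ maps to it, such that no other sample lies in
$$O(\vartheta):=\bigcup_i\Phi_i\big(u(\vartheta),\{|\eta|<r_i\}\big).$$
Since $\dim u=n+s-1$, Lemma 2.1 and Carathéodory's theorem show that, for small $\delta$, every stationary point counted by $K_N\mathbb 1_{\mathcal G_N}$ has a representation with $|\mathbf m|\le n$ and $|r|\le r_0$. Conversely, for some $r_1\in(0,r_0]$, every representation with $|r|\le r_1$ forces $\mathcal G_N$ and gives a stationary point in $\mathcal U$.

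By the area formula [8, 3.2.5], almost every tuple has finitely many preimages under $\Theta$, and none of them has a zero radius or weight. Given the tuple, almost surely no other sample lies on one of the corresponding null sets $\partial O(\vartheta)$. So a representation lists all active samples. Its weights are unique too, since two choices would give a segment of choices and hence infinitely many preimages. Almost surely, therefore, a stationary point has only one type, and its representations are the $\prod_i(m_i+1)!$ reorderings of a single one.

Let $\rho$ be the sampling density and $\rho_i$ its value at atom $i$. Let $\beta_i$ be the volume of the unit ball of $\mathbb R^{k_i}$. By the area formula, the mean number of representations with $|r|\le r'$ is
$$\frac{N!}{(N-\bar m)!}\int_{|r|\le r'}|\det\Theta'|\prod_{i,j}\rho(\Theta_{ij})\,\Big(1-\int_{O(\vartheta)}\rho\Big)^{N-\bar m}d\vartheta.\tag{3.13}$$
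Here $\int_{O(\vartheta)}\rho=(1+o(1))\sum_i\rho_i\beta_ir_i^{k_i}$ as $r\to0$. Substitute $t_i=N\rho_i\beta_ir_i^{k_i}$. If $r_0$ is small and $N$ is large, (3.12) bounds the integrand by a constant times $\prod_it_i^{m_i}e^{-t_i/4}$. By dominated convergence, (3.13) divided by $\prod_i(m_i+1)!$ tends to
$$\prod_i\frac1{(m_i+1)k_i\beta_i^{m_i+1}}\int J(\omega,\alpha)\,d\omega\,d\alpha.\tag{3.14}$$
The limit is the same for $r'=r_0$ and $r'=r_1$. It is therefore the limiting mean number of stationary points of type $\mathbf m$.

Step 4 (The Jacobian and the index). Let $U_i:=\mathrm{span}_j\{\omega_{ij}-\omega_{i0}\}$ and $U:=\bigoplus_iU_i$. Take $r=\mathbf 1$ in the main term of (3.11). As target coordinates use the differences $\dot\eta_{ij}-\dot\eta_{i0}$, which do not involve $M$, and the base points $\dot\eta_{i0}-(M\dot{\bar\eta})_i$.

Since $\omega_{ij}^T\dot\eta_{ij}=\dot r_i$, the differences vanish exactly when $\dot\eta_{ij}=a_i$ for all $j$, with $a_i\perp U_i$ and $\dot\alpha$ arbitrary. This kernel has dimension $\sum_i(k_i-\dim U_i+m_i)$. So $J=0$ unless $\dim U_i=m_i$ for all $i$. In that case $\dot{\bar\eta}$ is a coordinate on the kernel, and $a=P_{U^\perp}\dot{\bar\eta}$, where $P_{U^\perp}$ is the orthogonal projection. The base point map on the kernel is $P_{U^\perp}-M$. Block triangularity gives
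$$J=|\det(P_{U^\perp}-M)|\prod_iJ_{k_i,m_i}(\omega_i,\alpha_i).\tag{3.15}$$
The functions $J_{k,m}$ do not depend on the problem, and they are invariant under a common orthogonal transformation of their unit vectors.

Let the columns of $E$ be an orthonormal basis of $U$, formed from bases of the $U_i$. Compute the determinant of $\begin{pmatrix}H&L^T\\L&P_{U^\perp}\end{pmatrix}$ in two ways: by eliminating $H$, and by eliminating the identity block on $U^\perp$. Since $H-L^TP_{U^\perp}L=A+L^TEE^TL$, we get
$$|\det H|\,|\det(P_{U^\perp}-M)|=|\Delta(L^TE)|.\tag{3.16}$$

Suppose that $J\ne0$ and let $r\to0$. The vectors $g_i(u,\eta_{i0})-g_1(u,\eta_{10})$, $i\ge2$, converge to a basis of $T^\perp$. The vectors $(g_i(u,\eta_{ij})-g_i(u,\eta_{i0}))/r_i$ converge to $\tilde L_i^T(\omega_{ij}-\omega_{i0})/\pi_i$. By (3.7) and (3.16), the projections of these limits on $T$ form a basis of the range of $L^TE$, and $A$ is nonsingular on its orthogonal complement. So the stationary point is eventually nondegenerate, with index $\iota(L^TE)$. We may therefore insert the indicator of index $\nu$ in (3.13) and (3.14).

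By invariance, the resulting limit is
$$\prod_i\gamma(k_i,m_i)\ \mathbb E\Big[|\det(P_{U^\perp}-M)|\,\mathbb 1\{\iota(L^TE)=\nu\}\Big],$$
where the $U_i$ are independent uniform subspaces and the $\gamma(k,m)$ are universal constants.

Step 5 (The constants). Apply what has been proved to $h(u,\xi)=\frac a2|u|^2+u^T\xi-\frac12|\xi|^2$, with $a>0$, $Z=\mathbb R^k$ and $\xi$ uniform in the unit ball. Here $M=\lambda I$ with $\lambda=1/(1+a)$. The function $v_N$ is strongly convex, and its only stationary point tends to $0$ almost surely. Hence
$$\sum_{m=0}^k\gamma(k,m)\lambda^m(1-\lambda)^{k-m}=1\qquad\text{for all }\lambda\in(0,1),$$
which forces $\gamma(k,m)=\binom km$.

Finally, let $G_i$ be a standard Gaussian $k_i\times m_i$ matrix with $m_i\le k_i$. Its range is uniform and independent of $\det(G_i^TG_i)$, which has mean $m_i!\binom{k_i}{m_i}$. The matrix $Y=(L_1^TG_1,\dots,L_s^TG_s)$ has the law of $Y_{\mathbf m}$. With $U_i$ the range of $G_i$, it satisfies $\Delta(Y)=\Delta(L^TE)\prod_i\det(G_i^TG_i)$ and $\iota(Y)=\iota(L^TE)$ almost surely. Together with (3.16), this gives (3.8). Types with some $m_i>k_i$ contribute zero on both sides. ■

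The same binomial constants appear in the mixed volume identity of Edelsbrunner and Nikitenko [7, Corollary 5.1] for Delaunay mosaics.

**Corollary 3.1** *For any symmetric $A$ and any $B_i\succeq0$ with $H\succ0$, formula (3.8) satisfies $\mathsf e_0\ge1$.*

**Proof.** Let $\Xi$ be a union of $s$ disjoint balls in $\mathbb R^n$, sampled uniformly. Let $z=(u,y)$, where $u\in\mathbb R^n$, $y\in\mathbb R^s$ and $\sum_iy_i=0$. On ball $i$, with $\eta$ measured from its centre, put
$$h=\tfrac12u^TAu+y_i+s\big(\eta^TB_i^{1/2}u-\tfrac12|\eta|^2\big).$$
Assumption 2.1 holds at $0$ with $\pi_i=1/s$ and the prescribed forms. Near $0$ we have $v(u,y)\ge\frac12u^THu$ and $v(0,y)=\max_iy_i$, so $0$ is a strict local minimizer. Since $v_N\to v$ uniformly on $\mathcal U$ almost surely, $v_N$ has a local minimizer in $\mathcal U$ with probability tending to one. By Theorem 3.1, the mean number of degenerate stationary points tends to zero. ■

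## 4 Growth of the count with the dimension

When $A$ is indefinite, the determinants in (3.8) can take both signs, and it is not apparent how large their absolute means are. We show that the total is governed by
$$D(\zeta):=\det\Big(A+\sum_i\zeta_iB_i\Big),\qquad\Gamma:=\max_{|\zeta_1|=\dots=|\zeta_s|=1}\frac{|D(\zeta)|}{|\det H|}.\tag{4.17}$$
Throughout this section, $A$ is real symmetric, the $B_i$ are real positive semidefinite, and $H$ is nonsingular.

### 4.1 A two-sided estimate

For a unit vector $w\in\mathbb C^3$, the matrix
$$\Omega(w):=\begin{pmatrix}0&w_1&w_2&w_3\\-w_1&0&\bar w_3&-\bar w_2\\-w_2&-\bar w_3&0&\bar w_1\\-w_3&\bar w_2&-\bar w_1&0\end{pmatrix}$$
is antisymmetric and unitary. Put $\Omega_0:=\Omega(1,0,0)$.

Part (i) of the next lemma is the multilinearity behind mixed characteristic polynomials [13]. Part (ii) uses the exterior algebra method for moments of real symmetric determinants; see Brézin and Hikami [5].

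**Lemma 4.1 (First and second moments)** *The following identities hold.*

*(i) $D(\zeta)=\sum_{\mathbf m}\zeta^{\mathbf m}\,\mathbb E[\Delta(Y_{\mathbf m})]/\mathbf m!$.*

*(ii) If $w^1,\dots,w^s$ are independent uniform unit vectors in $\mathbb C^3$, then*
$$\sum_{\mathbf m}\frac{\mathbb E[\Delta(Y_{\mathbf m})^2]}{(\mathbf m!)^2\prod_i\binom{m_i+2}2}=\mathbb E\,\mathrm{Pf}\Big(A\otimes\Omega_0+\sum_iB_i\otimes\Omega(w^i)\Big).\tag{4.18}$$

**Proof.** Part (i). If $Y$ has columns $y_1,\dots,y_m$, then $\Delta(Y)$ is the coefficient of $t_1\cdots t_m$ in $\det(A+\sum_jt_jy_jy_j^T)$. For invertible $A$ both equal $\det A\det(Y^TA^{-1}Y)$, and the general case follows by continuity. So $\Delta(Y)$ is the $m$th derivative of $\det$ at $A$, applied to $y_1y_1^T,\dots,y_my_m^T$. By independence, taking the mean replaces each $y_jy_j^T$ by its expectation. The claim is now Taylor's formula.

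Part (ii). Take the exterior algebra on generators $\chi_{al}$, with $1\le a\le4$ and $1\le l\le n$. Let $\int$ extract the coefficient of $\prod_l\chi_{1l}\chi_{2l}\chi_{3l}\chi_{4l}$. For a vector $y$ and a symmetric matrix $F$, put
$$\chi_a(y)=\sum_ly_l\chi_{al},\qquad\chi_{ab}(F)=\sum_{l,l'}F_{ll'}\chi_{al}\chi_{bl'}.$$
The elements $\chi_{ab}(F)$ commute with each other. By the definitions of the determinant and the Pfaffian,
$$\int e^{\chi_{12}(F)+\chi_{34}(F')}=\det F\det F',\qquad\int\exp\Big(\sum_j\sum_{a<b}(\Omega_j)_{ab}\chi_{ab}(F_j)\Big)=\mathrm{Pf}\Big(\sum_jF_j\otimes\Omega_j\Big)$$
for antisymmetric $4\times4$ matrices $\Omega_j$. The first identity and the description of $\Delta$ in Part (i) give
$$\Delta(Y)^2=\int e^{\chi_{12}(A)+\chi_{34}(A)}\prod_j\chi_1(y_j)\chi_2(y_j)\chi_3(y_j)\chi_4(y_j).$$
For a column with covariance $B_i$, Wick's formula shows that its factor in the product has mean
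$$\Pi_i:=\chi_{12}(B_i)\chi_{34}(B_i)-\chi_{13}(B_i)\chi_{24}(B_i)+\chi_{14}(B_i)\chi_{23}(B_i).$$
Hence $\mathbb E[\Delta(Y_{\mathbf m})^2]=\int e^{\chi_{12}(A)+\chi_{34}(A)}\prod_i\Pi_i^{m_i}$.

On the unit sphere of $\mathbb C^3$, the mean of $w^\mu\bar w^{\mu'}$ is $2\mu!/(|\mu|+2)!$ for $\mu=\mu'$, and it is zero otherwise. Expanding the exponential gives
$$\mathbb E\exp\Big(\sum_{a<b}\Omega(w)_{ab}\chi_{ab}(B_i)\Big)=\sum_m\frac{2\,\Pi_i^m}{m!\,(m+2)!}.$$
Multiply these identities over $i$, multiply by $e^{\chi_{12}(A)+\chi_{34}(A)}$, and apply $\int$. This yields (4.18). ■

To bound the Pfaffian we must replace noncommuting unitary matrices by scalars.

**Lemma 4.2 (Scalars dominate unitaries)** *Let $U_1,\dots,U_s$ be unitary $\ell\times\ell$ matrices. Put $a_i=\mathrm{Re}\,\mathrm{tr}\,U_i/\ell$ and $\hat\zeta_i=a_i+\mathrm i\sqrt{1-a_i^2}$. Then*
$$\Big|\det\Big(A\otimes I+\sum_iB_i\otimes U_i\Big)\Big|\le|D(\hat\zeta)|^\ell.\tag{4.19}$$

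**Proof.** By continuity we may assume that $B_i\succ0$ and $b_i:=\sqrt{1-a_i^2}>0$. A real congruence multiplies both sides by the same factor, so we may also assume that $\sum_ib_iB_i=I$. Put
$$A'=A+\sum_ia_iB_i,\qquad W_i=\frac{U_i-a_iI}{b_i},\qquad W=\sum_ib_iB_i\otimes W_i.$$
The matrix on the left of (4.19) is $F=A'\otimes I+W$, and $|D(\hat\zeta)|^2=\det(A'^2+I)$. Moreover, $\mathrm{Re}\,\mathrm{tr}\,W_i=0$ and $\mathrm{tr}\,W_i^*W_i=\ell$. Expanding
$$\sum_i(I\otimes W_i-W)^*(b_iB_i\otimes I)(I\otimes W_i-W)\succeq0$$
gives $W^*W\preceq\sum_ib_iB_i\otimes W_i^*W_i$. Let $R=(A'^2+I)^{-1}$. Since $\mathrm{tr}(RA'B_i)$ is real, the cross terms in the following trace cancel, and
$$\mathrm{tr}\big[(R\otimes I)F^*F\big]\le\ell\,\mathrm{tr}(RA'^2)+\ell\,\mathrm{tr}R=n\ell.$$
The arithmetic–geometric mean inequality gives $\det[(R\otimes I)F^*F]\le1$, which is (4.19). ■

**Theorem 4.1 (Size of the limiting count)** *The total in (3.8) satisfies*
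$$\Gamma\le\mathsf e\le\binom{n+3s}{3s}^{1/2}\Gamma.$$

**Proof.** The lower bound follows from Lemma 4.1 (i) and the triangle inequality.

For the upper bound, recall that $\mathrm{Pf}^2=\det$. Multiply the matrix in (4.18) by $I\otimes\Omega_0^{-1}$ and apply Lemma 4.2 with $\ell=4$. This bounds the modulus of the Pfaffian by $\Gamma^2|\det H|^2$. By (4.18) and the Cauchy–Schwarz inequality,
$$\mathsf e^2\le\Gamma^2\sum_{|\mathbf m|\le n}\prod_i\binom{m_i+2}2=\Gamma^2\binom{n+3s}{3s}.$$
The last equality comes from the generating function $(1-t)^{-3s-1}$. ■

**Remark 4.1** If $A$ is semidefinite, the sign of $\Delta$ depends only on $|\mathbf m|$, and the lower bound is attained. Thus $\mathsf e=1$ if $A\succeq0$, and $\mathsf e=|D(-\mathbf 1)|/|\det H|$ if $A\preceq0$. The distance problem $h=-\frac12|z-\xi|^2$ of [1] has $A=-I$. Under Assumption 2.1, its limiting mean count for iid samples is therefore $\det(I+B)/|\det(I-B)|$.

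### 4.2 The threshold

Define the $s\times s$ matrix
$$S_{ij}:=\delta_{ij}\,\mathrm{tr}(H^{-1}B_i)-\mathrm{tr}(H^{-1}B_iH^{-1}B_j).\tag{4.20}$$
For a single atom, $S\succeq0$ means $\mathrm{tr}(H^{-1}B)\ge\mathrm{tr}\big((H^{-1}B)^2\big)$. This condition plays the role that the Larkin mass plays in [2].

**Theorem 4.2 (Polynomial and exponential regimes)** *The following assertions hold.*

*(i) We have*
$$\log\Gamma\le\max_{\theta\in[0,2]^s}\big(-\tfrac12\theta^TS\theta\big),\tag{4.21}$$
*and $\Gamma=1$ if and only if $S\succeq0$. In that case $1\le\mathsf e\le\binom{n+3s}{3s}^{1/2}$.*

*(ii) Suppose that $H^{-1}B$ has spectral radius at most $\kappa$ and that $\lambda_{\min}(S)\le-\epsilon n$, where $\epsilon>0$. Then $\mathsf e\ge e^{c_0n}$, where $c_0>0$ depends only on $\epsilon$ and $\kappa$.*

*(iii) If in addition $H\succ0$, then $\mathsf e_0\ge e^{c_0'n}$ for $n\ge n_0$, where $c_0'>0$ and $n_0$ depend only on $\epsilon$, $\kappa$ and $s$.*

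**Proof.** For small $\sigma\in\mathbb C^s$, put
$$\phi(\sigma):=\log\big(D(e^{\sigma_1},\dots,e^{\sigma_s})/\det H\big).$$
Then $\phi(0)=0$ and $\nabla^2\phi(0)=S$. The gradient $\mu:=\nabla\phi(0)$ has real entries $\mathrm{tr}(H^{-1}B_i)$.

Part (i). Let $\zeta$ lie on the torus and put $\theta_i=|\zeta_i-1|$. Apply Lemma 4.2 to $U_i=\mathrm{diag}(\zeta_i,1,\dots,1)$. Then $a_i=1-\theta_i^2/(2\ell)$, so $\hat\zeta_i$ has argument $\theta_i\ell^{-1/2}+O(\ell^{-3/2})$. Therefore
$$\log\frac{|D(\zeta)|}{|\det H|}\le\ell\log\frac{|D(\hat\zeta)|}{|\det H|}\longrightarrow-\tfrac12\theta^TS\theta\qquad(\ell\to\infty).$$
This proves (4.21). Since $\Gamma\ge1$, we get $\Gamma=1$ when $S\succeq0$. Conversely, if $\theta^TS\theta<0$ for some real $\theta$, then $\mathrm{Re}\,\phi(\mathrm it\theta)>0$ for small $t>0$, so $\Gamma>1$. The bounds on $\mathsf e$ come from Theorem 4.1.

Part (ii). Let $L$ be the stack of the $B_i^{1/2}$. The symmetric matrix $M=LH^{-1}L^T$ has rank at most $n$ and norm at most $\kappa$. Also $D(\zeta)/\det H=\det(I+\Upsilon M)$, where $\Upsilon$ is block diagonal with blocks $(\zeta_i-1)I$. So $\phi$ is analytic, with $|\phi|\le n$, as long as all $|e^{\sigma_i}-1|\le1/(2\kappa)$. Cauchy's estimates on complex lines give $C=C(\kappa)$ such that, for $|\sigma|\le1/C$,
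$$|\phi(\sigma)-\mu^T\sigma|\le Cn|\sigma|^2,\qquad\big|\phi(\sigma)-\mu^T\sigma-\tfrac12\sigma^TS\sigma\big|\le Cn|\sigma|^3.\tag{4.22}$$
Let $\theta$ be a unit eigenvector for $\lambda_{\min}(S)$. Then $\log\Gamma\ge\mathrm{Re}\,\phi(\mathrm it\theta)\ge n(\epsilon t^2/2-Ct^3)$. Fix a small $t$ and apply Theorem 4.1.

Part (iii). We compare the problem with those obtained by enlarging the $B_i$. For $\sigma\in\mathbb R_+^s$, put $H_\sigma=A+\sum_ie^{\sigma_i}B_i\succeq H$. Thus $\phi$ is defined and nonnegative on $\mathbb R_+^s$. Let $w_{\mathbf m}\ge0$ be the terms of $\mathsf e_0$ in (3.8), including the factor $1/\det H$. The function
$$\psi(\sigma):=\log\sum_{\mathbf m}w_{\mathbf m}e^{\sigma^T\mathbf m}$$
is convex, and $\psi(0)=\log\mathsf e_0$. For the data $(A,e^{\sigma_i}B_i)$, the value of $\mathsf e_0$ is $e^{\psi(\sigma)-\phi(\sigma)}$, and the matrix (4.20) is $\nabla^2\phi(\sigma)$. Corollary 3.1, Theorem 4.1 and (4.21) give, on $\mathbb R_+^s$,
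$$\phi(\sigma)\le\psi(\sigma)\le\phi(\sigma)+\tfrac12\log\binom{n+3s}{3s}+\max_{\theta\in[0,2]^s}\big(-\tfrac12\theta^T\nabla^2\phi(\sigma)\theta\big).\tag{4.23}$$

Step 1. We find a bounded point at which $\psi$ lies well below $\mu^T\sigma$. For $0<\gamma\le\epsilon/2$, put
$$q(\sigma):=\phi(\sigma)-\mu^T\sigma+\tfrac12\gamma n|\sigma|^2.$$
The off-diagonal entries of $S$ are nonpositive, so the eigenvector $\theta$ of Part (ii) can be chosen nonnegative. By (4.22), $q(t\theta)\le n(-\epsilon t^2/4+Ct^3)$. Hence $\inf_{\mathbb R_+^s}q\le-c_1n$, where $c_1=c_1(\epsilon,\kappa)>0$. Fix $\gamma=\min\{\epsilon/2,\,c_1/(4s)\}$.

Since $\phi\ge0$ and $|\mu|\le\mathrm{tr}(H^{-1}B)\le\kappa n$, the infimum is attained at a point $\sigma^*$ with $|\sigma^*|\le2\kappa/\gamma$. If $\sigma_i^*=0$, then
$$\partial_iq(\sigma^*)=\mathrm{tr}(H_{\sigma^*}^{-1}B_i)-\mathrm{tr}(H^{-1}B_i)\le0,$$
so this derivative vanishes by minimality. Thus $\nabla q(\sigma^*)=0$. The second order necessary condition gives $\theta^T\nabla^2\phi(\sigma^*)\theta\ge-\gamma n|\theta|^2$ for all $\theta\ge0$. The last term of (4.23) at $\sigma^*$ is then at most $2\gamma sn\le c_1n/2$. For $n\ge n_0$, we obtain
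$$\psi(\sigma^*)\le\mu^T\sigma^*-c_1n/4.$$

Step 2. For small $\lambda>0$, convexity, the left inequality of (4.23) and (4.22) give
$$(1-\lambda)\psi(0)\ge\phi(\lambda\sigma^*)-\lambda\psi(\sigma^*)\ge n\big(\lambda c_1/4-C\lambda^2|\sigma^*|^2\big).$$
Choosing $\lambda$ small in terms of $\epsilon$, $\kappa$ and $s$ proves the claim. ■

## 5 An example

Let $x\in\mathbb R^d$ with $|x|\le\frac12$. Let $\xi=(\xi_0,\xi',\xi'')\in\mathbb R\times\mathbb R^d\times\mathbb R^l$ be sampled uniformly from the ball of radius 2. Put
$$f(x,\xi)=\xi_0+x^T\xi'-\tfrac14|\xi|^2-\tfrac14|x|^2.$$
We compare the scalar constraint $\mathbb E_P|\xi|^2\le1$ with the matrix constraint $\mathbb E_P[\xi\xi^T]\preceq I$. Each confines the mean to the unit ball, and each admits all Dirac measures in that ball. By Jensen's inequality, both give the worst-case loss
$$\sqrt{1+|x|^2}-\tfrac14-\tfrac14|x|^2.$$
This function is strongly convex on the feasible set. Its minimizer is $x^*=0$, with the single worst-case atom $\xi^*=(1,0,0)$. We count stationary points near the corresponding $z^*$.

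**Example 5.1 (Scalar constraint)** The multiplier is $\lambda^*=\frac14$, and $Q_1=I$. Assumption 2.1 holds with
$$A=-\tfrac12|\dot x|^2,\qquad B=|\dot x|^2+4\dot\lambda^2.$$
So $D(\zeta)/\det H=\zeta(2\zeta-1)^d$. By Remark 4.1, $\mathsf e=3^d$ for every $l$.

**Example 5.2 (Matrix constraint)** Now $\Lambda^*=\frac14\xi^*\xi^{*T}$, $Q_1=\mathrm{diag}(1,\frac12I)$ and $\Sigma=I$. Write $\dot\Lambda_{11}=\dot\lambda$ and $\dot\Lambda_{21}=\frac12(y,y')$, with $y\in\mathbb R^d$ and $y'\in\mathbb R^l$. Then $n=1+2d+l$, and (2.5) and (2.6) give
$$A=-\tfrac12|\dot x|^2+2|y|^2+2|y'|^2,\qquad B=4\dot\lambda^2+2|\dot x-y|^2+2|y'|^2.$$
Here $H\succ0$, so Assumption 2.1 holds. Direct calculation gives
$$\frac{D(\zeta)}{\det H}=\zeta\Big(\frac{3\zeta-1}2\Big)^d\Big(\frac{1+\zeta}2\Big)^l,\qquad S=\frac{l-3d}4,\qquad\Gamma^2=\max_{0\le t\le1}(1+3t)^d(1-t)^l.$$
The spectral radius of $H^{-1}B$ is $\frac32$.

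If $l\ge3d$, then $\mathsf e\le\binom{2d+l+4}3^{1/2}$, which is $O(k^{3/2})$ with $k=1+d+l$. If $l/d\to\alpha\in[0,3)$ as $d\to\infty$, then
$$\frac1d\log\mathsf e\to\frac12\log\frac4{1+\alpha}+\frac\alpha2\log\frac{4\alpha}{3(1+\alpha)}>0,$$
and the limiting mean number of local minimizers is also exponential, by Theorem 4.2 (iii).

The two constraints thus define the same optimization problem in $x$, while their discretizations behave very differently. Under the matrix constraint, the coordinates $\xi''$ bring in curvature of the semidefinite cone, although they do not interact with the decision. Three of them per decision variable is the exact threshold for removing exponential growth.

## 6 Conclusion

Near a nondegenerate stationary point, the mean number of stationary points of the Monte Carlo discretization has a finite limit that depends only on $A,B_1,\dots,B_s$. For a fixed number of atoms, the quantity $\Gamma$ determines this limit up to a factor polynomial in the dimension, and the matrix $S$ separates the polynomial regime from the exponential one.

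Three matters remain open. We have not shown that the count is exponential with high probability, as opposed to in the mean. For local minimizers we have located the threshold but not the exact exponent. Finally, Assumption 2.1 excludes a continuum of worst-case points, which is common when the loss depends on $\xi$ only through $x^T\xi$.
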